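\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\terms}{\mathit{terms}}
\newcommand{\rk}{\mathit{rk}}
\newcommand{\base}{\mathit{base}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\const}{\mathsf{const}}
\newcommand{\coh}{\mathsf{coh}}
\newcommand{\core}{\mathsf{core}}
\newcommand{\naf}{\mathbf{not}\,}
\newcommand{\R}{\mathcal R}
\newcommand{\pr}[1]{\mathit{#1}}

\title{Defining Cores in First-Order Logic with Order\\
for Skolem-Finite Existential Rules over Ground Facts,\\
and an Application to Nonmonotonic Negation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

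\begin{abstract}
Existential rules extend Datalog with the ability to introduce unknown individuals. A knowledge base usually has many universal models, and negation can tell them apart. The core is the canonical one, but it is computed by repeated global deletions. We consider ground facts and rule sets that are either skolem-finite, or weakly acyclic with equality rules. We first prove that one first-order formula, depending only on the rules, selects a core in every linearly ordered finite universal model. For fixed rules, extracting the core was known to take polynomial time; it is in fact in $\mathrm{AC}^0$. We then show, without using an order, that first-order and stratified Datalog queries on the core can be rewritten so as to be evaluated on any universal model. As a consequence, skolem-finite layers of rules that negate only what earlier layers have settled, evaluated by the core chase one layer after the other, can be compiled into stratified Datalog. The selection theorem fails for restricted-finite rules, and reasoning becomes coNP-hard if the layers may be interleaved.
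\end{abstract}

\section{Introduction}

\emph{Existential rules}, or tuple-generating dependencies, serve both as an ontology language and as a specification language for data exchange. Their heads may mention individuals that do not occur in the data. Forward chaining, called the \emph{chase}, represents these individuals by fresh variables and builds a \emph{universal model}, on which conjunctive queries can be evaluated.

The variants of the chase build different universal models. The \emph{skolem chase} \cite{marnette} only adds atoms and can be run by a logic programming engine. Its termination is guaranteed by the usual acyclicity notions, from weak acyclicity to model-faithful acyclicity \cite{grau}. The \emph{core chase} \cite{dnr} also deletes whatever has become redundant. It returns the \emph{core}, the smallest universal model, which does not depend on how the rules are written.

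The difference matters as soon as negation is allowed. Baget, Garreau, Mugnier and Rocher \cite{bgmr} defined stable sets relative to a chase variant. They singled out the skolem chase and the core chase as the two reasonable choices, and showed that these disagree even when both halt with a unique result. Later work has taken the core as the reference and looked for conditions on rules and queries under which a simpler chase gives the right answers \cite{kroetzsch,ekm,kiak}.

This leaves two questions. How much computation separates the result of a terminating skolem chase from its core? Can negation be evaluated on the core without ever building it? We answer them for ground facts and \emph{tame} rule sets. By this we mean the sets whose skolem chase halts on all facts, and the weakly acyclic sets with arbitrary equality rules. For both classes, the core was known to be computable in polynomial time \cite{gn,marnette}.

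\emph{1. Defining the core.} For each tame rule set we construct a first-order formula that selects a core in any finite universal model, given any linear order on its terms (Theorem~\ref{th:core}). Thus a single non-recursive query, run after the chase, removes all redundancy, and for fixed rules this step is in $\mathrm{AC}^0$. To our knowledge, such a general result was available only for source-to-target rules \cite{laconic,mecca}. The proof shows that a core can be chosen in a bounded number of rounds, each consisting of independent choices of bounded size. The theorem does not extend to the next class in the chase termination hierarchy, the restricted-finite sets (Proposition~\ref{pr:restricted}).

\emph{2. Compiling nonmonotonic negation.} For tame rules, every first-order or stratified Datalog query on the core has a rewriting, without order, that returns the same ground answers on every universal model (Theorem~\ref{th:rewrite}). After rewriting, the choice of a chase variant is immaterial. We then consider skolem-finite layers of rules in which negation applies only to predicates and terms settled by earlier layers. Queries on the core-stable set obtained by evaluating the layers in order can be compiled into stratified Datalog (Theorem~\ref{th:compile}). If all evaluation orders are allowed, reasoning is coNP-hard for a fixed rule set (Proposition~\ref{pr:hard}).

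\section{Preliminaries}

\subsubsection*{Atomsets}

We fix a finite set of predicates. Terms are constants or variables, and an \emph{atomset} is a possibly infinite set of atoms. It is \emph{ground} if it has no variable. The subset of an atomset $U$ \emph{induced} by a set of terms $X$ consists of the atoms of $U$ whose terms all lie in $X$.

A \emph{homomorphism} $h:U\to V$ is a map on terms that fixes constants and satisfies $h(U)\subseteq V$. Two atomsets are \emph{equivalent} if there are homomorphisms in both directions. A \emph{core} is a finite atomset whose endomorphisms are all automorphisms. A \emph{core of $U$} is a subset of $U$ that is a core and is equivalent to $U$. Equivalent cores are isomorphic. Every finite $U$ has a core $C$ and a \emph{retraction} onto it, that is, a homomorphism $U\to C$ fixing the terms of $C$.

\subsubsection*{Existential Rules}

An \emph{existential rule} has the form $B\to H$, with $B$ and $H$ finite atomsets. The variables of $H$ are \emph{frontier} variables if they occur in $B$, and \emph{existential} otherwise. An \emph{equality rule} has the form $B\to x=y$, with $x,y$ variables of $B$. A \emph{match} in $U$ is a homomorphism $\sigma:B\to U$. The atomset $U$ satisfies an existential rule if every match extends to a homomorphism from $B\cup H$. It satisfies an equality rule if every match has $\sigma(x)=\sigma(y)$.

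A \emph{knowledge base} $K=(F,\Sigma)$ consists of a finite \emph{ground} atomset $F$ and a finite rule set $\Sigma$. Adding dummy facts if necessary, we assume that $F$ contains at least one constant, and all constants mentioned in rules and queries. A \emph{model} of $K$ is an atomset that contains $F$ and satisfies $\Sigma$. It is \emph{universal} if it has a homomorphism to every model.

\subsubsection*{Chase Termination}

A \emph{derivation} starts from $F$ and performs steps of two kinds. A \emph{rule application} takes a match $\sigma$ and adds $\sigma(H)$, with fresh variables for the existential ones. It is \emph{useful} if $\sigma$ did not already extend to $H$. An \emph{equality step} takes a match with $\sigma(x)\neq\sigma(y)$ and replaces one of these two terms, which must be a variable, by the other everywhere.

For existential rules alone, the \emph{restricted chase} performs useful applications in a fair order. The \emph{skolem chase} applies each rule once for each image $\bar t$ of its frontier under a match, and names the fresh variables by functional terms $f_z(\bar t)$. Constants have \emph{depth} $0$, and the depth of $f_z(\bar t)$ is one more than the largest depth in $\bar t$ (it is $1$ if $\bar t$ is empty). Homomorphisms treat functional terms as ordinary variables. A rule set is \emph{skolem-finite} (resp.\ \emph{restricted-finite}) if every skolem (resp.\ restricted) chase halts, whatever the facts.

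The \emph{critical instance} of $\Sigma$ contains all atoms over the constants of $\Sigma$ and one new constant $\star$. We write $A^\star$ for its skolem chase. If $\Sigma$ is skolem-finite, then $A^\star$ is finite, and no skolem chase with $\Sigma$ creates a term deeper than those of $A^\star$ \cite{marnette}.

Consider the graph whose nodes are the argument positions of the predicates. For each existential rule and each body position of a frontier variable $x$, draw an ordinary edge from this position to each head position of $x$, and a special edge to each head position of an existential variable. The set $\Sigma$, which may contain equality rules, is \emph{weakly acyclic} if no cycle has a special edge. In that case, if $K$ has a model, every derivation made of useful applications and equality steps is finite, and it ends in a model when it cannot be continued \cite{fkmp}.

\begin{definition}[Tame rule sets]
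A rule set is \emph{tame} if it is a skolem-finite set of existential rules, or a weakly acyclic set of existential rules and equality rules.
\end{definition}

\subsubsection*{Queries}

A first-order formula is evaluated on an atomset $U$ with quantifiers ranging over $\terms(U)$. It may use the predicates, equality, constants, and a unary predicate $\const$ that holds of exactly the constants. It uses an order only when we say so. A \emph{stratified Datalog query} is a Datalog program with stratified negation, new head predicates and one output predicate. Every first-order formula can be written as such a query.

\section{Known Results on Cores}

\subsubsection*{Computing cores}

Fagin, Kolaitis and Popa \cite{fkp} introduced cores into data exchange and computed them in polynomial time for source-to-target rules with equality rules. Gottlob and Nash \cite{gn} extended this to weakly acyclic rules with equality, and Marnette \cite{marnette} to rules with a terminating skolem chase. These algorithms shrink a model through a sequence of retractions whose length grows with the data. Their main tool is that a homomorphism defined on a variable and its ancestors extends to the whole chase. Lemma~\ref{le:extension} is a version of this tool (see also \cite{ps} for a direct treatment of equality). We also borrow the levels of positions from \cite{fkmp} and the critical instance from \cite{marnette}.

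\subsubsection*{Defining cores}

For source-to-target rules, the core can be computed by first-order queries with order \cite{laconic,mecca}. In the same setting, queries that are rewritable over the core are rewritable over the canonical solution \cite{abfl}. The idea of restricting quantifiers to tuples that lie in a common core goes back to that work.

These results rely on a bound on the size of the connected components of variables. The bound is lost once rules can join variables created earlier. Indeed, ten Cate et al.\ \cite[Theorem~8]{laconic} give a mapping with Datalog target rules that has no equivalent \emph{laconic} mapping, in which first-order queries on the source are followed by a chase that yields the core. In Theorem~\ref{th:core}, the first-order query comes after the chase.

\subsubsection*{Cores and negation}

The following example is adapted from \cite{bgmr}.

\begin{example}[Skolem chase / Core]\label{ex:boss}
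Let $F=\{\pr{emp}(a)\}$, with the rules $\pr{emp}(x)\to\pr{boss}(x,y)$, $\pr{emp}(x)\to\pr{mentor}(x,y)$ and $\pr{mentor}(x,y)\to\pr{boss}(x,y),\pr{senior}(y)$. The skolem chase adds $\pr{boss}(a,y_1)$, $\pr{mentor}(a,y_2)$, $\pr{boss}(a,y_2)$ and $\pr{senior}(y_2)$. The core omits $y_1$. Hence $\exists y\,(\pr{boss}(a,y)\wedge\neg\pr{senior}(y))$ is true in the former and false in the latter.
\end{example}

Kr\"otzsch \cite{kroetzsch} gives conditions under which the restricted chase produces a core, and also computes cores with answer set programming. Ellmauthaler, Kr\"otzsch and Mennicke \cite{ekm} identify queries whose answers on the core can be read off other universal models. K\"uchenmeister et al.\ \cite{kiak} relax the conditions on rules. These approaches do not require skolem-finiteness, but they restrict either the query or the ways in which rules make one another redundant. For tame rules, Theorem~\ref{th:rewrite} needs neither restriction.

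\section{Ranking the Variables of a Chase}

In this section and the next, $\Sigma$ is tame and $K=(F,\Sigma)$ has a model. We consider a finite derivation that ends in a model $A$, a core $C$ of $A$, and a retraction $r:A\to C$. The derivation will be specified in Proposition~\ref{pr:rank}.

\begin{definition}[Blocks]
The variables created by the derivation are called \emph{generators}. Those created by one rule application form a \emph{block} $\beta$, and $H_\beta$ denotes the instance of the head added by this application. The variables of $H_\beta$ outside $\beta$ are the \emph{parents} of $\beta$. A set $S$ of blocks is \emph{closed} if every parent of a block of $S$ lies in a block of $S$. We put $H_S=\bigcup_{\beta\in S}H_\beta$.
\end{definition}

Since $F$ is ground, every variable of $C$ is a generator. Let $\pi$ be the composition of the replacements made by equality steps, followed by $r$. It maps each $H_\beta$ homomorphically to $C$ and fixes the terms of $C$.

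\begin{lemma}[Extension]\label{le:extension}
Let $S$ be closed, $M$ a model of $K$, and $v:H_S\to M$ a homomorphism. There is a homomorphism $g:A\to M$ that agrees with $v$ on all variables of $A$ lying in blocks of $S$.
\end{lemma}

\begin{proof}
We maintain such a homomorphism $g$ along the derivation, starting with the inclusion of $F$ in $M$. Suppose that an application creates a block $\beta\in S$. We extend $g$ by the values of $v$ on $\beta$. As $S$ is closed, $g$ already agrees with $v$ on the parents of $\beta$, so $g(H_\beta)=v(H_\beta)\subseteq M$. For any other application, with match $\sigma$, the map $g\sigma$ is a match in $M$, and we extend $g$ using the fact that $M$ satisfies the rule. At an equality step, $g$ takes the same value on the two terms because $M$ satisfies the equality rule. Hence its restriction is still a homomorphism.
\end{proof}

With $S=\emptyset$, we see that $A$ is universal. Let now $U$ be an arbitrary universal model of $K$, finite or not. It is equivalent to $C$. We call any homomorphism $C\to U$ an \emph{embedding}.

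\begin{lemma}[Embeddings]\label{le:embed}
\leavevmode
\begin{enumerate}
\item[(a)] For every embedding $h$ there is a homomorphism $h^-:U\to C$ with $h^-h=\mathrm{id}$. The cores of $U$ are exactly the images $h(C)$, and each of them is induced by its terms.
\item[(b)] For all embeddings $h$ and $g$, there is an embedding $g'$ with $g'(C)=g(C)$ such that $g'(h^-(u))=u$ for every term $u$ of $g(C)$. In particular, $g'(c)=h(c)$ whenever $h(c)$ is a term of $g(C)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take any $f:U\to C$. Then $fh$ is an automorphism, and we put $h^-=(fh)^{-1}f$. The map $hh^-$ is a retraction of $U$ onto $h(C)$, which is isomorphic to $C$. Thus $h(C)$ is a core of $U$ and contains every atom of $U$ over its terms. Conversely, every core of $U$ is isomorphic to $C$.

(b) Take $g'=g\,(h^-g)^{-1}$.
\end{proof}

The model $U$ carries no record of the derivation. We therefore need a measure on generators that decreases from a block to its parents, and that can nevertheless be read in $U$.

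\begin{proposition}[Ranks]\label{pr:rank}
From a tame $\Sigma$ one can compute an integer $d\ge1$ and first-order formulas $\lambda_1(x),\dots,\lambda_d(x)$ with the following property. Whenever $(F,\Sigma)$ has a model, there are a derivation as above and a function $\rk$, with value $0$ on constants and values in $\{1,\dots,d\}$ on generators, such that:
\begin{enumerate}
\item[(R1)] $\rk(p)<\rk(z)$ whenever $p$ is a parent of the block of $z$;
\item[(R2)] $\rk(\pi(z))\le\rk(z)$ for every generator $z$;
\item[(R3)] for every universal model $U$, embedding $h$ and term $c$ of $C$, we have $U\models\lambda_j(h(c))$ iff $\rk(c)=j$.
\end{enumerate}
\end{proposition}

We first note a consequence of (R1). Let $b\ge1$ bound the number of terms in a rule head, and let $N=d\,b^d$. For a generator $z$, let $S(z)$ be the least closed set containing its block. A block has at most $b$ parents, and the least rank in a block decreases when we pass to the block of a parent. Hence $S(z)$ has at most $1+b+\dots+b^{d-1}$ blocks, and
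\begin{equation}\label{eq:N}
H_{S(z)}\text{ has at most $N$ terms.}
\end{equation}

\begin{proof}
\emph{Weakly acyclic sets.} Define the \emph{level} of a position as one plus the largest number of special edges on a path ending there, and let $d$ be the largest level. Run a maximal derivation with useful applications and equality steps. When $z$ is created in a block $\beta$, let $\rk(z)$ be the least level of a position at which $z$ occurs in $H_\beta$. In an equality step, keep the term of smaller rank, breaking ties arbitrarily.

The following invariant holds: a term occurring at a position of level $\ell$ has rank at most $\ell$. Equality steps preserve it by the choice just made. Rule applications preserve it by the definition of $\rk$ on new variables, and because levels do not decrease along ordinary edges. Since levels increase along special edges, the invariant gives (R1). The term $\pi(z)$ occurs in $C\subseteq A$ at a position of level $\rk(z)$, which gives (R2).

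A variable $c$ of $C$ still occurs in $A$ at the positions where it was created. So $\rk(c)$ is the least level at which it occurs in $A$. Using $r$, $h$ and $h^-$, we see that $c$ in $A$, $c$ in $C$ and $h(c)$ in $U$ occupy the same positions. For (R3), let $\lambda_j(x)$ say that $x$ is not a constant and that $j$ is the least level at which it occurs.

\emph{Skolem-finite sets.} Take the skolem chase as the derivation, so that $\pi=r$. Let $d\ge1$ bound the depth of the terms of $A^\star$. Let $\kappa$ send to $\star$ the constants of $F$ that do not occur in $\Sigma$, and fix all terms of $A^\star$. Let $W$ consist of all atoms $\alpha$ over $\terms(F)\cup\terms(A^\star)$ such that $\kappa(\alpha)\in A^\star$.

Then $W$ is a model of $K$. It clearly contains $F$. If $\sigma$ is a match in $W$ with frontier image $\bar t$, then $\kappa\sigma$ is a match in $A^\star$, and the terms $f_y(\kappa(\bar t))$ extend $\sigma$ to the head. For a generator $z$, define
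\[
\rk(z)=\max\{\text{depth of }g(z)\mid g:A\to W\text{ a homomorphism}\}.
\]
Property (R2) holds because $gr$ is a homomorphism $A\to W$ whenever $g$ is.

Let $z$ belong to a block $\beta$ created with frontier image $\bar t$, and let $g:A\to W$ be arbitrary. Let $S$ consist of $\beta$ and all earlier blocks. Define $v$ as $g$ on the earlier blocks, and by $v(f_y(\bar t))=f_y(\kappa g(\bar t))$ on $\beta$. By the previous paragraph, $v$ is a homomorphism $H_S\to W$. By Lemma~\ref{le:extension}, $\rk(z)$ is at least the depth of $v(z)$. This depth is at least $1$ and exceeds the depth of $g(p)$ for each parent $p$ of $\beta$. As $g$ was arbitrary, we obtain (R1), and with it \eqref{eq:N}.

For a functional term $a$ of $A^\star$, let $\mu_a(x)$ say the following.
\begin{quote}
For all $y_1,\dots,y_N$, there is a map from $\{x,y_1,\dots,y_N\}$ to $\terms(A^\star)$ that agrees with $\kappa$ on constants, sends $x$ to $a$, and sends every atom over these terms to an atom of $A^\star$.
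\end{quote}
The existence of this map depends only on the atoms and equalities that hold among $x,y_1,\dots,y_N$, on which of them are constants, and on their equalities with constants of $\Sigma$. Hence $\mu_a$ is a first-order formula computable from $\Sigma$.

We claim that, for a variable $c$ of $C$, we have $U\models\mu_a(h(c))$ iff $g(c)=a$ for some $g:A\to W$. Given $g$, the restrictions of $\kappa gh^-$ are the required maps. Conversely, let $y_1,\dots,y_N$ list the terms of $h\pi(H_{S(c)})$, and let $f$ be the map provided by $\mu_a$. Assigning $fh\pi(z)$ to each variable $z$ defines a homomorphism $H_{S(c)}\to W$ that sends $c$ to $a$. Lemma~\ref{le:extension} then yields $g$.

For (R3), let $\lambda_j(x)$ say that $x$ is not a constant and that $j$ is the largest depth of a term $a$ for which $\mu_a(x)$ holds.
\end{proof}

\section{Defining the Core}

We fix the derivation and the ranks given by Proposition~\ref{pr:rank}, and a universal model $U$. All formulas built below depend only on $\Sigma$.

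\subsubsection*{Tuples that lie in a core}

\begin{definition}[Coherence]
A set or tuple of terms of $U$ is \emph{coherent} if some core of $U$ contains all its members.
\end{definition}

\begin{lemma}\label{le:coh}
For every $k$, one can compute a first-order formula $\coh_k(\bar x)$ that defines the coherent $k$-tuples of $U$.
\end{lemma}

\begin{proof}
The case $k=0$ is trivial. For $k$-tuples, write $\bar u\preceq\bar v$ if for every $kN$-tuple $\bar y$ there is a $kN$-tuple $\bar y'$ such that $\bar u\bar y\mapsto\bar v\bar y'$ is a well-defined map that fixes constants and preserves all atoms of $U$ over $\bar u\bar y$. This relation is first-order definable. It holds whenever an endomorphism of $U$ sends $\bar u$ to $\bar v$. We show a partial converse:
\begin{quote}
$(*)$ if $h$ is an embedding and $h(\bar c)\preceq\bar v$, then $\bar v=g(\bar c)$ for some embedding $g$.
\end{quote}
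Let $S$ be the union of the sets $S(c)$ for the variables $c$ in $\bar c$. By \eqref{eq:N}, some $kN$-tuple $\bar y$ contains all terms of $h\pi(H_S)$. Let $f$ be the corresponding map. Then $fh\pi:H_S\to U$ is a homomorphism, and $fh\pi(\bar c)=\bar v$. Applying Lemma~\ref{le:extension} and restricting to $C$ proves $(*)$.

Let $\coh_k(\bar x)$ be $\forall\bar x'\,(\bar x\preceq\bar x'\to\bar x'\preceq\bar x)$. Suppose that $\bar u=h(\bar c)$ is coherent and $\bar u\preceq\bar v$. Then $\bar v=g(\bar c)$ by $(*)$, and the endomorphism $hg^-$ sends $\bar v$ to $\bar u$. Conversely, suppose that $\coh_k(\bar u)$ holds. For any embedding $h$, the tuple $\bar v=hh^-(\bar u)$ is coherent and $\bar u\preceq\bar v$. Hence $\bar v\preceq\bar u$, and $\bar u$ is coherent by $(*)$.
\end{proof}

This lemma deals with boundedly many terms at a time. To select a whole core, we must make unboundedly many choices that fit together.

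\begin{example}[Dependent and independent choices]\label{ex:pairs}
Consider the rules
\begin{align*}
\pr{node}(x)&\to\pr{pair}(x,y,y'),\pr{pair}(x,y',y),\\
\pr{edge}(x,x'),\pr{pair}(x,y,y'),\pr{pair}(x',z,z')&\to\pr{link}(y,z).
\end{align*}
Take a universal model with several disjoint pairs of variables for each node. A core keeps two variables per node, and they must come from the same pair. The $\pr{link}$ atoms connect variables into arbitrarily large components. Yet the choices at different nodes are independent, because the second rule supplies the links for every combination.
\end{example}

\subsubsection*{Independence within a rank}

We show that this picture holds in general, one rank at a time. Let $C_j$ (resp.\ $C_{<j}$) be the set of terms of $C$ of rank $j$ (resp.\ less than $j$). Fix $j\in\{1,\dots,d\}$ and an embedding $h$. Put $X=h(C_{<j})$, and let $E$ be the set of embeddings that agree with $h$ on $C_{<j}$. For a block $\beta$, put
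\[
\base(\beta)=\pi(\terms(H_\beta))\cap C_{<j}.
\]
This set has at most $b$ elements.

\begin{lemma}[Mixing]\label{le:mix}
For each block $\beta$ that meets $C_j$, let $h_\beta$ be an embedding that agrees with $h$ on $\base(\beta)$. Then some $g\in E$ agrees with $h_\beta$ on $\beta\cap C_j$ for all these blocks simultaneously.
\end{lemma}

\begin{proof}
Let $S$ be the set of blocks that contain a generator of rank at most $j$. By (R1), their parents have rank less than $j$, so $S$ is closed. Put $h_\beta=h$ for the blocks of $S$ that do not meet $C_j$. Define $v(z)=h_\beta(\pi(z))$ for $z\in\beta\in S$.

Let $\beta\in S$, and let $z$ be a variable of $H_\beta$ with $\rk(z)<j$. By (R2), $\pi(z)\in\base(\beta)$, so
\begin{equation}\label{eq:agree}
h_\beta(\pi(z))=h(\pi(z)).
\end{equation}
If $p$ is a parent of $\beta$, we can apply \eqref{eq:agree} both to the block of $p$ and to $\beta$. This gives $v(p)=h(\pi(p))=h_\beta(\pi(p))$. Thus $v$ coincides with $h_\beta\pi$ on all of $H_\beta$, and $v$ is a homomorphism $H_S\to U$.

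Apply Lemma~\ref{le:extension} and restrict the result to $C$. Since $\pi$ fixes the terms of $C$, this embedding agrees with $h_\beta$ on $\beta\cap C_j$. By \eqref{eq:agree}, it agrees with $h$ on $C_{<j}$.
\end{proof}

\begin{definition}[Admissible sets, Conflicts]
A finite set $Z$ of terms of $U$ is \emph{admissible} if all its members satisfy $\lambda_j$ and $X\cup Z$ is coherent. Let $L$ be the set of terms $u$ such that $\{u\}$ is admissible. A \emph{conflict} is a finite subset of $L$ that is not admissible and is minimal with this property. The \emph{conflict graph} has node set $L$, and two nodes are adjacent if they lie in a common conflict.
\end{definition}

By Lemma~\ref{le:embed}(b) and (R3), $Z$ is admissible iff $Z\subseteq g(C_j)$ for some $g\in E$. In Example~\ref{ex:pairs}, the conflicts consist of two variables from different pairs of the same node.

The set $X$ may be large, but admissibility can be tested on small parts of it.

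\begin{lemma}\label{le:helly}
Let $Z$ be a set of at most $k$ terms that satisfy $\lambda_j$. Then $Z$ is admissible iff $X_0\cup Z$ is coherent for every $X_0\subseteq X$ with $|X_0|\le kb$.
\end{lemma}

\begin{proof}
Only the ``if'' direction needs an argument. Taking $X_0=\emptyset$ shows that $Z$ is coherent. So $h^-(Z)\subseteq C_j$, by Lemma~\ref{le:embed}(b) and (R3). Let $T$ be the set of blocks that meet $h^-(Z)$; there are at most $k$ of them. Put $X_0=\bigcup_{\beta\in T}h(\base(\beta))$.

By assumption, $X_0\cup Z$ is coherent. Lemma~\ref{le:embed}(b) gives an embedding $g'$ that agrees with $h$ on $\base(\beta)$ for every $\beta\in T$, and satisfies $g'(h^-(u))=u$ for $u\in Z$. Apply Lemma~\ref{le:mix} with $h_\beta=g'$ for $\beta\in T$ and $h_\beta=h$ otherwise. We obtain $g\in E$ with $Z\subseteq g(C_j)$.
\end{proof}

The blocks are not visible in $U$. The connected components of the conflict graph will take their place.

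\begin{lemma}\label{le:conflict}
Every conflict has at most $b+1$ elements. Within one component of the conflict graph, every admissible set has at most $b$ elements, and any two nodes are at distance less than $2b$.
\end{lemma}

\begin{proof}
For each block $\beta$ that meets $C_j$, put $L_\beta=\bigcup_{g\in E}g(\beta\cap C_j)$. These sets cover $L$. They are pairwise disjoint: otherwise Lemma~\ref{le:mix} would give an embedding that identifies two variables from different blocks, whereas embeddings are injective. Consequently, an admissible subset of $L_\beta$ is contained in $g(\beta\cap C_j)$ for some $g\in E$, and has at most $b$ elements.

By Lemma~\ref{le:mix} again, a finite set $Z\subseteq L$ is admissible as soon as every $Z\cap L_\beta$ is. Hence each conflict, and therefore each component, lies within a single $L_\beta$. Since removing one element from a conflict leaves an admissible set, both size bounds follow.

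Finally, suppose that $u_0,\dots,u_{2b}$ is a shortest path. Then $u_0,u_2,\dots,u_{2b}$ are pairwise non-adjacent. Conflicts have at least two elements, so these $b+1$ nodes contain no conflict. They form an admissible set, which contradicts the bound $b$.
\end{proof}

\subsubsection*{Selecting a core}

\begin{theorem}[Definability of the core]\label{th:core}
From a tame rule set $\Sigma$, one can compute a first-order formula $\core(x)$, using an order symbol $<$, with the following property. For every ground $F$, every universal model $U$ of $(F,\Sigma)$ and every well-order $<$ on $\terms(U)$, the terms that satisfy $\core(x)$ induce a core of $U$. If $U$ is finite, any linear order will do.
\end{theorem}

\begin{proof}
For $j=0,\dots,d$, we build a formula $\xi_j(x)$ that defines $g(C_{<j+1})$ for some embedding $g$. By Lemma~\ref{le:embed}(a), we can then take $\core=\xi_d$. The atomsets $U$ and $C$ have the same constants, so we start with $\xi_0=\const$.

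Suppose that $\xi_{j-1}$ defines $X=h(C_{<j})$. Let $D$ be a component of the conflict graph. By Lemma~\ref{le:conflict}, its maximal admissible subsets have between $1$ and $b$ elements. Among the $b$-tuples that list such a subset, possibly with repetitions, take the lexicographically least one. Let $Y_D$ be the set it lists, and put $Y=\bigcup_D Y_D$.

Each conflict lies within one component, so $Y$ contains no conflict. Thus all finite subsets of $Y$ are admissible. Admissible sets have at most $|C_j|$ elements, so $Y$ is itself finite and admissible. Choose $g\in E$ with $Y\subseteq g(C_j)$. Any $u\in g(C_j)$ lies in some component $D$, and $Y_D\cup\{u\}$ is admissible. By maximality, $u\in Y_D$. Hence $Y=g(C_j)$ and $X\cup Y=g(C_{<j+1})$.

It remains to define $Y$. By Lemmas~\ref{le:coh} and~\ref{le:helly}, admissibility of sets of at most $b+1$ terms is first-order definable from $\xi_{j-1}$ and $\lambda_j$. By Lemma~\ref{le:conflict}, so are conflicts, adjacency, and membership in the same component. We can therefore express that a $b$-tuple lists a maximal admissible subset of the component of $x$. Let $\xi_j(x)$ say that either $\xi_{j-1}(x)$ holds, or $x\in L$ and $x$ occurs in the least such tuple.
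\end{proof}

On finite structures given by the bit tables of their relations, a fixed first-order formula with order is evaluated by uniform circuits of constant depth and polynomial size \cite{immerman}. This gives the following bound.

\begin{corollary}[Complexity]
For a fixed tame rule set and ground facts, a core can be extracted from any given finite universal model in uniform $\mathrm{AC}^0$.
\end{corollary}

\section{Compiling Nonmonotonic Negation}

\subsubsection*{Making queries independent of the chase}

To answer a query, one need not commit to a particular core. The order can then be dispensed with.

\begin{theorem}[Rewriting]\label{th:rewrite}
Let $\Sigma$ be tame and let $Q$ be a first-order (resp.\ stratified Datalog) query. One can compute a first-order (resp.\ stratified Datalog) query $Q^\circ$, without order, such that the following holds for every ground $F$ and every universal model $U$ of $(F,\Sigma)$, with core $C$. The answers to $Q^\circ$ on $U$ are the images, under all embeddings, of the answers to $Q$ on $C$. In particular, the answers that consist of constants are the same.
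\end{theorem}

\begin{proof}
We omit the subscript of $\coh$. Write a first-order formula $\varphi$ with $\wedge$, $\neg$ and $\exists$. Define $\varphi^*$ by recursively replacing each subformula $\exists y\,\psi$, with free variables $\bar x$, by $\exists y\,(\coh(\bar x,y)\wedge\psi^*)$. We show by induction that, for every embedding $h$,
\[
C\models\varphi(\bar c)\quad\text{iff}\quad U\models\varphi^*(h(\bar c)).
\]
For atomic formulas this follows from Lemma~\ref{le:embed}(a), and the connectives are immediate. A witness $c'$ for $\exists y\,\psi$ in $C$ gives the witness $h(c')$ in $U$. Conversely, let $u$ be a witness in $U$. Since $(h(\bar c),u)$ is coherent, Lemma~\ref{le:embed}(b) gives an embedding $g'$ that sends $(\bar c,h^-(u))$ to $(h(\bar c),u)$. The induction hypothesis for $g'$ shows that $h^-(u)$ is a witness in $C$. We take $Q^\circ(\bar x)=\coh(\bar x)\wedge Q^*(\bar x)$.

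For a stratified Datalog query, add $\coh(\bar x)$ to the body of each rule, where $\bar x$ lists all variables of the rule, and define the predicates $\coh$ in new lower strata. Call a predicate $p$ of $Q$ \emph{faithful} if, for all $h$ and $\bar c$, the atom $p(\bar c)$ holds for $Q$ on $C$ iff $p(h(\bar c))$ holds for $Q^\circ$ on $U$. The input predicates are faithful. Assume that all predicates below some stratum are, and let $p$ belong to that stratum.

An embedding maps a proof tree of $p(\bar c)$ to a proof tree of its image. Conversely, fix $h$. We show by induction on a proof tree of $p(\bar u)$ on $U$ that $p(h^-(\bar u))$ holds on $C$. The values $\bar w$ of the variables in the last rule instance are coherent, so $\bar w=g'(h^-(\bar w))$ for some embedding $g'$. The literals from lower strata hold at $h^-(\bar w)$ by faithfulness. The remaining body atoms hold there by induction. Hence the rule derives $p(h^-(\bar u))$.

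All predicates are therefore faithful. Since the modified rules derive only coherent tuples, the claim follows.
\end{proof}

In Example~\ref{ex:boss}, the variable $y_1$ is not coherent. The rewritten query is thus false on the skolem chase, as it is on every other universal model.

\subsubsection*{Core-stable sets}

Following \cite{bgmr}, a \emph{nonmonotonic existential rule} (NME rule) $\rho$ has the form $B^+,\naf B_1^-,\dots,\naf B_k^-\to H$, where each variable of a negative body $B_i^-$ occurs in $B^+$. We write $\pos(\rho)$ for $B^+\to H$. An atomset $G$ satisfies $\rho$ if every match of $B^+$ that maps no negative body into $G$ extends to $H$.

A \emph{core derivation} is a finite sequence $F=G_0,\dots,G_m$ in which $G_i$ is obtained by applying some $\pos(\rho_i)$ to $G_{i-1}$, with a match $\sigma_i$, and then a retraction $r_i$ onto a core of the result. Step $i$ is \emph{blocked} if $r_m\cdots r_i\sigma_i$ maps a negative body of $\rho_i$ into $G_m$. The atomset $G_m$ is \emph{core-stable} if no step is blocked and $G_m$ satisfies all rules. This is the notion of \cite{bgmr} for finite derivations, with completeness read as satisfaction of the rules.

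Different orders of application may give different core-stable sets. When rules come in layers, the natural choice is to exhaust each layer before starting the next.

\begin{definition}[Layered rule sets]
Let $\R=\R_1\cup\dots\cup\R_n$ be a partition of a finite set of NME rules. A predicate is \emph{settled at $i$} if it occurs in no head of $\R_i\cup\dots\cup\R_n$. We say that $\R$ is \emph{layered} if, for every $i$:
\begin{itemize}
\item $\pos(\R_i)$ is skolem-finite;
\item no head predicate of $\R_i$ occurs in an earlier layer;
\item in each rule of $\R_i$, the negative bodies use only predicates settled at $i$, and each of their variables occurs in an atom of $B^+$ whose predicate is settled at $i$.
\end{itemize}
\end{definition}

Negation may thus be applied to any individual created in an earlier layer. For instance, one may add to Example~\ref{ex:boss} a second layer with the rule $\pr{boss}(x,y),\naf\pr{senior}(y)\to\pr{coach}(y,z)$.

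Put $M_0=F$, and define $M_i$ from $M_{i-1}$ as follows. In each rule $\rho\in\R_i$, replace the negative bodies by one atom $\pr{ok}_\rho(\bar x)$, where $\bar x$ lists their variables and $\pr{ok}_\rho$ is new. The resulting set $\Sigma_i$ is skolem-finite, since it is obtained from $\pos(\R_i)$ by adding body atoms without changing frontiers. Let $F_i$ be $M_{i-1}$ together with the atoms $\pr{ok}_\rho(\bar t)$, for all tuples $\bar t$ of terms of $M_{i-1}$ at which no negative body of $\rho$ holds. We \emph{freeze} the terms of $F_i$, that is, we regard them as constants. Then $M_i$ is the core of a universal model of $(F_i,\Sigma_i)$, with the $\pr{ok}$ atoms removed and the terms unfrozen.

The atomset $M_n$ is unique up to isomorphism. Borrowing a name from \cite{kroetzsch}, we call it the \emph{perfect core} of $(F,\R)$.

\begin{proposition}
If $F$ is ground and $\R$ is layered, the perfect core of $(F,\R)$ is core-stable.
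\end{proposition}

\begin{proof}
Replay the skolem chase of $(F_i,\Sigma_i)$, retracting onto a core after each application and transporting later matches along the retractions. The last atomset is a core equivalent to the skolem chase. We thus obtain a core derivation, with frozen terms, that ends in $M_i$ plus the $\pr{ok}$ atoms.

Assume inductively that $M_{i-1}$ is a core. Let $G$ be an atomset of this derivation, without its $\pr{ok}$ atoms and unfrozen. The non-ground atoms of $M_{i-1}$ use head predicates of earlier layers, and these predicates have no new atom in $G$. So every endomorphism of $G$ maps $M_{i-1}$ into itself, and some power of it fixes $M_{i-1}$ pointwise. That power is an automorphism, hence so is the endomorphism. Thus $G$ is a core, and the derivations for $i=1,\dots,n$ concatenate into a core derivation of $M_n$.

In layer $i$, negative bodies are instantiated with terms of $M_{i-1}$. No later retraction moves these terms, and the negated predicates receive no further atom. Hence no step is blocked. Every match in $M_i$ of a positive body of $\R_i$ sends the variables of the negative bodies into $M_{i-1}$, so $M_i$ satisfies $\R_i$. Later layers do not change the predicates of $\R_i$, so $M_n$ satisfies $\R_i$ as well.
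\end{proof}

\subsubsection*{From the core chase to stratified Datalog}

\begin{theorem}[Compilation]\label{th:compile}
Let $\R$ be a layered set of NME rules.
\begin{enumerate}
\item[(a)] From any stratified Datalog query $Q$, one can compute a stratified Datalog query $Q'$, without order, such that for every ground $F$ the answers to $Q'$ on $F$ are the tuples of constants that answer $Q$ on the perfect core of $(F,\R)$.
\item[(b)] One can compute a stratified Datalog program that, given a ground $F$ and a linear order on its constants, outputs the perfect core itself. Each term is encoded by a tag from a fixed finite set and a tuple of constants.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the standard flattening of skolem terms (see e.g.\ \cite{kmr}). Let $A_i$ be the skolem chase of $(F_i,\Sigma_i)$. The depth of its terms has a computable bound that depends only on $\Sigma_i$. Each term is therefore given by one of finitely many \emph{shapes} and by the tuple of terms of $M_{i-1}$ at its leaves.

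Consider the skolemized rules of $\Sigma_i$ followed by any stratified Datalog query. Replace each predicate by one predicate per tuple of shapes, whose arguments are the leaves. Replace each rule by the rules obtained by assigning shapes to its variables, discarding those that exceed the depth bound. Input atoms are copied to the predicates with trivial shapes, and $\const$ holds of exactly the terms of trivial shape. The $\pr{ok}$ atoms are first-order definable in $M_{i-1}$. The result is a stratified Datalog program over $M_{i-1}$ that evaluates the given query on an encoding of $A_i$.

(a) Given a query $Q$ on $M_i$, apply Theorem~\ref{th:rewrite} to $\Sigma_i$ and flatten $Q^\circ$, keeping the answers of trivial shape. This gives a query on $M_{i-1}$ whose answers are the answers to $Q$ on $M_i$ that consist of terms of $M_{i-1}$. Repeat for $i=n,n-1,\dots,1$.

(b) Assume that an encoding of $M_{i-1}$ has been computed. Flattening gives an encoding of $A_i$, in which a tag consists of a shape and the tags of its leaves. Order the encoded terms by tag and then lexicographically. The formula of Theorem~\ref{th:core} for $\Sigma_i$ then selects an encoding of $M_i$.
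\end{proof}

Conversely, a stratified Datalog query becomes layered once we compute the active domain in a first layer and add domain atoms to the rule bodies. Layered rules under the perfect core semantics therefore express exactly the stratified Datalog queries.

\section{Limits of the Approach}

\subsubsection*{On the assumptions of Theorem~\ref{th:core}}

The order cannot be dropped. For the rule $\pr{emp}(x)\to\pr{boss}(x,y)$, the two cores of $\{\pr{emp}(a),\pr{boss}(a,y_1),\pr{boss}(a,y_2)\}$ are exchanged by an automorphism. Nor can the skolem chase be replaced by the restricted chase in the termination assumption.

\begin{proposition}\label{pr:restricted}
There is a restricted-finite set of existential rules for which no first-order formula with order selects a core in all finite universal models over ground facts.
\end{proposition}

\begin{proof}
The rules below use a stopping device in the style of \cite{kmr}:
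\begin{align*}
\pr{start}(x),\pr{stop}(w)&\to p(x,z),f(z,w),\\
p(x,z),e(x,y),\pr{stop}(w),f(z,w)&\to p(y,z'),f(z,z'),f(z',w),\\
e(x,y)&\to t(x,y),\\
t(x,y),e(y,y')&\to t(x,y'),\\
t(x,x),e(y,y'),\pr{stop}(w)&\to p(y',w),f(w,w).
\end{align*}
The predicates $\pr{start}$, $\pr{stop}$, $e$ and $t$ only ever hold on terms of the initial facts. So all rules but the second have finitely many matches.

Suppose that $e$ is acyclic. Each created variable $z$ occurs in exactly one atom $p(x,z)$. It gives rise to finitely many variables, all attached to $e$-successors of $x$, so the chase is finite. Suppose instead that $e$ has a cycle. By fairness, all consequences of the last rule are present after finitely many steps. From then on, every match of the second rule extends to its head by $z'\mapsto w$. The rule set is therefore restricted-finite.

Take the facts $\pr{start}(a_0)$, $\pr{stop}(c)$ and $e(a_{i-1},a_i)$ for $1\le i\le n$. Their chase adds the transitive closure $t$ and the atoms $p(a_i,z_i)$, $f(z_i,c)$ and $f(z_{i-1},z_i)$. The result is a core. For a word $s\in\{0,1\}^n$, let $U_s$ have the same ground atoms and, for $\varepsilon\in\{0,1\}$, the atoms
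\[
p(a_i,z_i^\varepsilon),\quad f(z_i^\varepsilon,c)\quad(0\le i\le n),\qquad
f(z_{i-1}^\varepsilon,z_i^{\varepsilon\oplus s_i})\quad(1\le i\le n).
\]
This is a universal model with two disjoint paths of variables, and each of its cores keeps one of them. A core contains $z_0^\varepsilon$ and $z_n^\varepsilon$ for the same $\varepsilon$ iff $s$ has an even number of ones. Fix an order that does not depend on $s$. A selecting formula would then yield circuits of constant depth and polynomial size for parity, and such circuits do not exist \cite{fss}.
\end{proof}

The same argument shows that facts must be ground. If they could contain variables, each $U_s$ would be a universal model of itself under the empty rule set.

\subsubsection*{On the order of the layers}

Theorem~\ref{th:compile} concerns one distinguished core-stable set. Reasoning over all of them is harder, because an early use of negation can protect variables that would otherwise be deleted. The following reduction is close in spirit to Gottlob's hardness result for cores in the presence of a test for nulls \cite{gottlob}.

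\begin{proposition}\label{pr:hard}
There is a fixed layered set $\R$, with $\pos(\R)$ weakly acyclic, for which it is coNP-hard to decide, given a ground $F$, whether some core-stable set of $(F,\R)$ contains the atom $\pr{goal}$.
\end{proposition}

\begin{proof}
The first layer consists of the rules $\pr{node}(x)\to\pr{copy}(x,y)$ and $\pr{node}(x),\pr{col}(z)\to\pr{copy}(x,z)$. The second layer consists of
\[
e(x,x'),\pr{copy}(x,y),\pr{copy}(x',y'),\naf\pr{col}(y),\naf\pr{col}(y')\to f(y,y'),\pr{goal}.
\]
Let $F$ describe a connected graph by $\pr{node}$ and $e$. Add three new constants, the colours, with $\pr{col}(i)$ for each colour and $f(i,i')$ for distinct colours. We show that some core-stable set contains $\pr{goal}$ iff the graph is not 3-colourable.

Suppose that it is not. Create one variable $y_x$ for each node $x$, apply the third rule to all edges, and finally apply the second rule in all ways. Before this last phase, every endomorphism is the identity. During it, an endomorphism sends each $y_x$ to itself or to a colour. No $f$ atom links a variable and a colour, so by connectedness it fixes all variables or sends them all to colours. The latter would be a 3-colouring. Hence every atomset in the derivation is a core, and no step is blocked. The last one is core-stable and contains $\pr{goal}$.

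Suppose now that $\chi$ is a 3-colouring, and consider a derivation of a core-stable set $G$. Each variable $y$ is created for one node $x(y)$, and its only $\pr{copy}$ atom is $\pr{copy}(x(y),y)$. As no step is blocked, the third rule is applied only to variables $y,y'$, with $x(y)$ and $x(y')$ adjacent. Moreover, $G$ contains $\pr{copy}(x,i)$ for all nodes and colours. Thus $y\mapsto\chi(x(y))$ is an endomorphism of $G$. Since $G$ is a core, it has no variable. Every variable has therefore been sent to a colour by the retractions, and any application of the third rule would be blocked. So $\pr{goal}\notin G$.
\end{proof}

For a fixed program with a skolem-finite positive part, the corresponding problem for skolemized stable models is in NP, since the relevant ground program has polynomial size. Unless $\mathrm{NP}=\mathrm{coNP}$, no such program can reproduce all core-stable sets of $\R$.

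\section{Conclusion}

For ground facts and rules that are skolem-finite, or weakly acyclic with equality, one first-order query with order separates any finite universal model from its core. Queries on the core can be answered on any universal model, without an order. For layered rules evaluated in order, the semantic gap between the skolem chase and the core chase observed in \cite{bgmr} is closed by a translation that does not depend on the data.

Our formulas are large: the number of their variables is exponential in the rank bound $d$. It remains to determine how small they can be made. It is also open which restricted-finite rule sets have first-order definable cores. Proposition~\ref{pr:restricted} shows that not all of them do.

\end{document}
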